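# Doubt as Commitment: Folk Theorems for Delegation When Ability Is Private

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that is paid per delegated task reports its confidence to a sequence of short-lived users. If its ability is known and too low for blind delegation, no degree of patience brings it to the payoff of truthful reporting, let alone the Bayesian persuasion payoff. We show that arbitrarily small private information about ability removes this bound. We study the infinitely repeated Confidence Game with public randomization and finitely many ability types, all strategic and all below the blind-delegation threshold. In a single perfect Bayesian equilibrium, every type of a patient agent except the lowest earns nearly the persuasion payoff of the next lower type. When abilities are finely spaced and the lowest is unlikely, the ex ante equilibrium outcomes nearly fill the set achievable under commitment. We then prove a folk theorem for finite games with hidden information and hidden actions. It assumes statistically identifying feedback and a nondegenerate range of known-ability payoffs. Given two or more sufficiently close abilities, every strictly obedient outcome that pays the agent more than the bottom of that range is approximately an equilibrium outcome. Neither result uses commitment types, lying costs or a mediator.

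## 1 Introduction

Users rely on an AI agent's stated confidence to decide which tasks to hand over, and an agent paid by the task has a reason to overstate it. Arghal, Sarkar and Saeedi Bidokhti (2026) model this as the *Confidence Game* and characterize its two-period equilibria. A deployed agent, however, serves a long line of users and accumulates a public record. What does that record make possible?

Two benchmarks frame the question. An agent that could commit to a reporting rule would bluff just often enough to leave users willing to delegate, earning the Bayesian persuasion payoff of Kamenica and Gentzkow (2011). An agent that cannot commit must be deterred from bluffing more. With short-lived users, deterrence requires punishments that actually occur, and their cost does not vanish with patience (Fudenberg and Levine, 1994; Best and Quigley, 2024).

For example, take the success probabilities and payoffs used by Arghal et al., and a coding agent that finds 50% of tasks easy. With commitment it is delegated 77.8% of tasks. Without commitment it is delegated at most 41.2%, in every equilibrium and at every discount factor. Now let users assign any positive probability, however small, to the agent finding only 49% of tasks easy. We show that a patient agent can then be delegated 76.2% of tasks. Another equilibrium gives users 98% of what a truthful agent would give them. Both types in this example maximize revenue and lie at no cost.

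**Contributions and Outline.**

1. **A Folk Theorem for the Confidence Game.** Suppose that all types are strategic and that none would be delegated to blindly. No type of a patient agent does better than it would under commitment. With public randomization, each type above the lowest can be given any commitment outcome of the next lower type, provided that payoffs are nondecreasing in ability (Theorem 4.2). Task outcomes are noisy and are seen only after delegation.
2. **A Folk Theorem for General Delegation Games.** The mechanism extends to arbitrary finite states, actions and preferences, including moral hazard. This requires identifying feedback and a nondegenerate range of known-ability payoffs. Two sufficiently close abilities then give *every* type nearly its best strictly obedient commitment payoff (Theorem 4.4).
3. **A Long-Run Welfare Accounting.** In the setting of the first result, suppose that abilities are finely spaced and the lowest is unlikely. Users can then keep almost all the gains from delegation, but in the equilibria best for the agent they keep almost none (Corollary 5.1).

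Sec. 2 discusses earlier work and Sec. 3 sets up the game. Sec. 4 states the theorems and Sec. 5 draws the welfare consequences. The proofs of the theorems are in the appendices.

## 2 Related work

**Cheap talk and persuasion.** Best and Quigley (2024) show that a long-lived sender facing short-lived receivers generally falls short of the persuasion payoff. They recover it by changing what receivers observe. Mathevet, Pearce and Stacchetti (2019) recover it with a type committed to the optimal rule. Margaria and Smolin (2018) obtain a folk theorem with a patient receiver. Jain (2026) obtains the persuasion payoff for state-independent preferences in uniform equilibrium, which tolerates small departures from optimality. Our equilibria are exact, our users are myopic, and they see the whole record.

Jullien and Park (2014) showed that uncertainty about a seller's ability can make its quality claims credible. We ask how much such uncertainty can support, and find that an arbitrarily small amount can be worth full commitment.

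**Reputation in repeated games.** The payoff bounds for a known long-run player are due to Fudenberg, Kreps and Maskin (1990) and Fudenberg and Levine (1994). Commitment types overcome them (Fudenberg and Levine, 1992; Gossner, 2011).

The closest work is Pei (2021, 2023), in which all types are rational and differ in their cost of effort or of lying. We borrow his idea that one rational type can keep users trusting while another exploits them. In his baseline models the most trustworthy type cannot exceed its complete-information payoff, and the other types' gains vanish as the types come together. Commitment payoffs require a type with almost no temptation. Here all types have the same preferences, and the gain survives as they come together. The difference is that ability can be tested from data, whereas a cost cannot.

Our proofs use the promised-value method of Fudenberg, Levine and Maskin (1994), organized through Blackwell's (1956) approachability argument. Transfers of promised value between statistically distinguishable states appear in Fudenberg and Yamamoto (2010), who study long-lived players. They descend from the bets of Crémer and McLean (1988).

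**Proper scoring rules.** Near its maximum, the agent's promised value moves with a log-likelihood ratio. Reputation therefore acts like a logarithmic score (Gneiting and Raftery, 2007), although nobody pays it. Faingold and Sannikov (2011) link incentives to belief updating in a related way in a model with a commitment type.

## 3 The repeated Confidence Game

In each round $t=0,1,\dots$ a new user brings a task. The agent privately learns its success probability, which is $\rho^+$ (an *easy* draw) or $\rho^-$ (a *hard* draw). It reports high or low confidence. The user delegates ($d_t=1$) or does not ($d_t=0$). The outcome $z_t\in\{0,1\}$ is observed only if she delegates.

After normalization, the agent earns $d_t$ and the user gains $d_t(z_t-\rho^*)$ over doing the task herself, where $0<\rho^-<\rho^*<\rho^+<1$. Put

$$\theta^*=\frac{\rho^*-\rho^-}{\rho^+-\rho^-},\qquad \gamma=\frac{\rho^+-\rho^-}{1-\rho^-}.$$

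Both lie in $(0,1)$. A user is willing to delegate exactly when she gives an easy draw probability at least $\theta^*$.

**Types and the confidence signal.** Draws are independent given the agent's type, and type $j$ draws an easy task with probability $\theta_j$. The agent knows its type, and users start from a full-support prior $\pi$. We assume

$$0<\theta_1<\dots<\theta_n<\theta^*,$$

so that no type is worth delegating to without an informative report. Set $\theta_0=0$. Every type is strategic. Remark 4.3 discusses the honest type of Arghal et al.

**Strategies and equilibria.** Past reports, decisions and observed outcomes are public. So is a coin of bias $\rho^-$ tossed after each round, which is the only public randomization we need. The agent maximizes $(1-\delta)\mathbb E\sum_t\delta^td_t$, so here $\delta$ is a discount factor.

In a perfect Bayesian equilibrium (PBE), each type optimizes after every history, each user best responds after every report, and beliefs follow Bayes' rule where it applies. We impose no Markov restriction. Our upper bounds hold for all Nash equilibria.

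**Outcomes.** The outcome of type $j$ is the pair

$$X_j=(1-\delta)\,\mathbb E_j\sum_t\delta^td_t\mathbf 1(\text{easy}_t),\qquad D_j=(1-\delta)\,\mathbb E_j\sum_t\delta^td_t .$$

Its payoff is $D_j$, and the users' discounted gain from it is $(\rho^+-\rho^-)(X_j-\theta^*D_j)$. An agent of ability $\theta$ that could commit would generate the triangle

$$\mathcal T(\theta)=\{(X,D):\ \theta^*D\le X\le\min(\theta,D)\}.$$

The vertices are no delegation $(0,0)$, truthful reporting $(\theta,\theta)$ and optimal persuasion $(\theta,\theta/\theta^*)$. An outcome vector is *attainable* if its distance from the set of PBE outcome vectors tends to zero as $\delta\to1$.

## 4 Equilibrium characterization

### 4.1 Known ability and the cost of deterrence

The benchmark is an instance of the Fudenberg–Levine bound. A direct proof is in App. A.

**Proposition 4.1 (Known ability).** *If $n=1$, every Nash equilibrium at every $\delta$ has $D_1\le\gamma\theta_1$.*

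Whenever a user delegates, the agent must be willing to forgo the fee on a hard draw. Bluffs therefore add nothing to its payoff. The punishment that makes it willing also falls on unlucky easy draws, which costs the further factor $\gamma$.

### 4.2 Private ability and the return of commitment

**Theorem 4.2 (Folk theorem for the Confidence Game).** *In the game of Sec. 3:*

1. *Every Nash equilibrium satisfies $X_j\le\min(\theta_j,D_j)$ and*
$$\theta^*D_j\le X_j+\frac1{\rho^+-\rho^-}\sqrt{\frac{(1-\delta)\log(1/\pi_j)}2}.$$
*Hence every limit outcome has $(X_j,D_j)\in\mathcal T(\theta_j)$ for all $j$.*
2. *Every vector with $(X_j,D_j)\in\mathcal T(\theta_{j-1})$ for all $j$ and $D_1\le\dots\le D_n$ is attainable.*

*In particular, the payoffs $D_j=\theta_{j-1}/\theta^*$ are simultaneously attainable under every full-support prior.*

Part 1 is a standard entropy argument (App. A). Part 2 is the main result (Apps. B and C).

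To see why the benchmark fails, consider an agent whose continuation payoff is already at its maximum. It cannot be rewarded for another low report, so it will bluff unless high reports are punished. Now suppose that the histories leading to this maximum also convince users that they face a slightly weaker type, which reports high less often. The able type can then bluff freely at the top, because users expect the weaker type's restraint. We call the weaker type its *cover*.

Two difficulties remain. The cover must be held to a low payoff although it can make the same reports. We achieve this by staking the two types' promised values on task outcomes, whose distributions differ. Also, bluffing reveals ability and so uses up the cover. We raise the bluffing rate gradually as the able type becomes less likely, in such a way that each loss of cover is matched by a fall in its promised value.

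**Remark 4.3 (Honest agents).** Suppose that the agent is mechanically truthful with some probability $h<1$, and that a platform can withhold the report at prescribed public histories. Part 2 then still holds for the strategic types. In each round of our construction, the user either delegates exactly the high reports or ignores the report. Truthful types only strengthen her reason to do the first, and withholding the report enforces the second. We do not prove part 2 for $h>0$ without this device.

### 4.3 General delegation games

Let $\Omega$, $E$ and $A$ be finite sets. An ability is now a distribution $\theta\in\Delta(\Omega)$. In each round the agent privately observes an independent state $\omega\sim\theta$, takes a hidden action $e\in E$, and recommends an element of $A$. The user chooses $a\in A$. Both payoffs are arbitrary functions of $(\omega,e,a)$, and we write $u$ for the agent's. Pure communication is the case $|E|=1$.

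Recommendations and users' actions are public. Each round ends with two conditionally independent public signals: $z$, whose law depends only on $\omega$, and $z'$, whose law depends only on $e$. Feedback is *identifying* if the laws of $z$ are linearly independent across states and those of $z'$ are linearly independent across hidden actions. This allows both perfect and noisy observation.

A *rule* consists of a nonempty $A'\subseteq A$ and a map $\sigma:\Omega\to\Delta(E\times A')$. It is *strictly obedient* at $\theta$ if each $a\in A'$ is recommended with positive probability and is then the user's unique best response. Write $u(\theta,\sigma)$ for the agent's payoff when the rule is obeyed, and $y=(a,z,z')$ for the public signal. A function $w(y)$ *enforces* the rule if, in every state, $\sigma$ is supported on the maximizers in

$$\phi(\theta,w)=\sum_\omega\theta(\omega)\max_{e\in E,\,a\in A'}\big\{u(\omega,e,a)+\mathbb E[w(y)\mid\omega,e,a]\big\}.$$

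Let $\overline v(\theta)$ be the supremum of $\phi(\theta,w)$ over strictly obedient rules enforced by penalties $w\le0$. Let $\underline v(\theta)$ be the infimum over those enforced by rewards $w\ge0$. These are the Fudenberg–Levine bounds for known ability, with strict obedience in place of weak.

**Theorem 4.4 (A small doubt suffices).** *Let feedback be identifying, let $\theta$ have full support, and suppose that $\underline v(\theta)<\overline v(\theta)$. Let $\sigma$ be strictly obedient at $\theta$, with $u(\theta,\sigma)>\underline v(\theta)$. For every $\eta>0$ there is a neighborhood $U$ of $\theta$ with the following property.*

*Take any finite set of two or more distinct abilities in $U$ and any full-support prior on it. For all $\delta$ close enough to one, there is a PBE in which every type's discounted distribution of $(\omega,e,a)$ is within total variation distance $\eta$ of the distribution generated by $(\theta,\sigma)$.*

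The proof is in App. D and needs no public randomization.

The condition $\underline v<\overline v$ asks that repetition provide some incentives when ability is known. Under perfect observation, it holds whenever some deterministic strictly obedient rule pays the agent more than some strictly obedient one-shot equilibrium. One enforces the former by penalizing departures and the latter by $w=0$. The prosecutor's game of Kamenica and Gentzkow is an example.

Suppose also that every action that is ever optimal for the user is uniquely optimal at some belief. Then strictly obedient rules approximate all obedient ones. Theorem 4.4 therefore gives every type nearly the full commitment payoff, which in pure communication games is the persuasion value.

## 5 Welfare Impact

We return to the Confidence Game. Let $\overline\theta=\sum_j\pi_j\theta_j$ and $\underline\theta=\sum_j\pi_j\theta_{j-1}$. The ex ante outcome is $(X,D)=\sum_j\pi_j(X_j,D_j)$. Relative to an agent known to be truthful, users keep the share

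$$S=\frac{X-\theta^*D}{(1-\theta^*)\overline\theta}$$

of the gains from delegation.

**Corollary 5.1.** *In the game of Sec. 3, let $n\ge2$ and $\delta\to1$.*

1. *Every ex ante outcome in $\mathcal T(\underline\theta)$ is attainable, and every limit of ex ante Nash outcomes lies in $\mathcal T(\overline\theta)$.*
2. *The share $S=\underline\theta/\overline\theta$ is attainable.*
3. *Along any sequence of PBE whose ex ante agent payoff is within $o(1)$ of the best, $\limsup S\le(\overline\theta-\underline\theta)/\big((1-\theta^*)\overline\theta\big)$.*

*Proof.* For $(X,D)\in\mathcal T(\underline\theta)$, apply Theorem 4.2(2) to $(X_j,D_j)=(\theta_{j-1}/\underline\theta)(X,D)$. The outer bound is the average of the bounds in Theorem 4.2(1). Part 2 is the vertex $(\underline\theta,\underline\theta)$. In part 3 we have $\liminf\theta^*D\ge\underline\theta$ and $X\le\overline\theta$. ∎

The gap $\overline\theta-\underline\theta$ is at most $\pi_1\theta_1+\max_{j\ge2}(\theta_j-\theta_{j-1})$. It is small for a fine grid with little mass on the lowest type, and also for a nearly known ability with one unlikely type just below it. In both cases the two triangles nearly coincide. With known ability, Proposition 4.1 caps the users' share at $\gamma$. Doubt about ability lets that share approach one, and it also lets the agent reach the persuasion vertex, where users gain nothing.

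## 6 Conclusion

The classical limits on a patient agent facing short-lived users depend on its ability being known exactly. Under the assumptions of Theorems 4.2 and 4.4, slight private information about ability can replace commitment, even though every type is fully self-interested.

The theorems describe what equilibrium permits and do not select among equilibria. In particular, ignoring all reports remains an equilibrium of the Confidence Game. The required patience depends on the prior and on the gaps between abilities. Abilities above the blind-delegation threshold, and truthful types whose reports cannot be withheld, are not covered.

## A Upper bounds

**Proof of Proposition 4.1.** Let $V$ be the supremum of the agent's continuation value over on-path public histories, and fix one such history. If there is no delegation on path in the current round, the value is at most $\delta V$.

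Otherwise some on-path report $s$ is delegated with positive probability, so its posterior is at least $\theta^*>\theta_1$. The other report then has positive probability and posterior below $\theta_1$. It is therefore rejected and is sometimes sent on a hard draw. Hence a hard draw earns at most $\delta V$ from either report.

The payoff from $s$ is an affine function $W(\rho)$ of the success probability, and it involves only on-path continuations. Thus $W(\rho^-)\le\delta V$ and $W(1)\le1-\delta+\delta V$. Since $\rho^+=\gamma+(1-\gamma)\rho^-$, an easy draw earns at most $\delta V+\gamma(1-\delta)$ from either report. Averaging over draws gives $V\le\delta V+\theta_1\gamma(1-\delta)$. ∎

**Proof of Theorem 4.2(1).** The first inequality is immediate. For the second we follow Gossner (2011). Given the public history, let $K_t$ be the relative entropy of type $j$'s law of the round-$t$ public observations from the users' prediction. The chain rule gives $\sum_t\mathbb E_jK_t\le\log(1/\pi_j)$.

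The observable variable $d_t(z_t-\rho^*)$ has a range of length one. Its predicted mean is nonnegative, because the user can decline. By Pinsker's inequality, its conditional mean under type $j$ is at least $-\sqrt{K_t/2}$. Discounting and Jensen's inequality give

$$(\rho^+-\rho^-)(X_j-\theta^*D_j)\ge-\sqrt{(1-\delta)\log(1/\pi_j)/2}.\qquad∎$$

## B Continuation payoff analysis

Put $\varepsilon=(1-\delta)/\delta$. Constants never depend on $\varepsilon$.

**Accounts.** Each type $j$ has an *account* $v_j$, which is a function of the public history. In each round we prescribe the user's response to reports, a rule for each type, and a function $w_j(y)$ of the public signal that enforces that rule. Let $\phi(\theta_j,w_j)$ be the maximal expectation of the stage payoff $u$ plus $w_j$, as in Sec. 4.3. The account changes by

$$\Delta v_j=\varepsilon\big(v_j+w_j(y)-\phi(\theta_j,w_j)\big).\tag{1}$$

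We call $w_j$ a *transfer*, but it is only bookkeeping.

**Lemma B.1.** *If the accounts are bounded over all signal histories, each type's prescribed strategy is optimal after each such history, and its value is $v_j$.*

*Proof.* By (1), $(1-\delta)u+\delta(v_j+\Delta v_j)=v_j+(1-\delta)(u+w_j-\phi)$. The conditional mean is at most $v_j$ under any choice, and equals $v_j$ under the prescribed one. Iterate and use boundedness. ∎

**Steering.** To keep the accounts bounded, we impose constraints $c_1,\dots,c_r\le0$ on a public state that includes them. The *violation* of a constraint is $c_i^+=\max(c_i,0)$. A *move* is a prescription for the current round.

**Lemma B.2.** *Fix $\eta,\alpha,B>0$. Suppose that every state with $\max_ic_i\le\eta/2$ admits a move under which, for every signal,*

$$|\Delta c_i|\le B\varepsilon\ \text{ for all }i,\qquad\sum_ic_i^+\Delta c_i\le-\alpha\varepsilon\sum_ic_i^+ .$$

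*If $\varepsilon$ is small enough and all $c_i\le0$ initially, these moves keep $\max_ic_i\le\eta/2$ along every signal history.*

*Proof.* Let $R=(\sum_i(c_i^+)^2)^{1/2}$, so that $R\le\sum_ic_i^+$. Its next value $R'$ satisfies

$$R'^2\le\sum_i(c_i^++\Delta c_i)^2\le R^2-2\alpha\varepsilon R+rB^2\varepsilon^2 .$$

So $R'\le R$ whenever $R\ge rB^2\varepsilon/(2\alpha)$, and always $R'\le R+\sqrt rB\varepsilon$. By induction, $R\le(rB^2/(2\alpha)+\sqrt rB)\varepsilon\le\eta/2$. ∎

**Caps.** A covered type has a *ledger* $\ell$. It starts at zero and bounds from above $\varepsilon$ times the type's log-likelihood ratio against its cover. The type's account is capped by a function of $\ell$.

Given a maximal slope $\bar k>0$, put $\zeta=\eta/(2\bar k)$. Let $k(\ell)$ equal $\bar k$ for $\ell\ge-\zeta$, equal $0$ for $\ell\le-2\zeta$, and be linear in between. Given $F(0)$, define

$$F(\ell)=F(0)-\int_0^\ell k(s)\,ds .$$

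Then $F$ is nonincreasing, $F\le F(0)+\eta$, and $F(\ell)\to-\infty$ as $\ell\to\infty$.

We use constraints of the form $c=v-\max(F(\ell),b_0)$, with $b_0$ constant. Such a constraint is *sloped* at states where $F(\ell)\ge b_0$, and *flat* elsewhere. If $\Delta\ell=\varepsilon L$ with $L$ bounded, then, because $k$ is Lipschitz,

$$\Delta c\le\begin{cases}\Delta v+\varepsilon k(\ell)L+O(\varepsilon^2)&\text{if sloped},\\ \Delta v&\text{if flat}.\end{cases}\tag{2}$$

## C Proof of Theorem 4.2(2)

We first build equilibria in which all types above a cutoff share one cover. An opening test then selects the cutoff.

Fix a cutoff $i$. If $i\ge2$, let $J=\{i,\dots,n\}$, and fix $q\in(\theta^*,1]$ and $0<D\le\theta_{i-1}/q$. If $i=1$, let $J=\varnothing$, $q=1$ and $D=0$. Put

$$v_j^\circ=4j\eta+D\,\mathbf 1(j\in J).$$

**Proposition C.1.** *For every sufficiently small $\eta$ and every $R\ge1$, the following holds for all $\delta$ close enough to one. Take any prior whose ratios $\pi_j/\pi_l$ are at most $R$, and any vector $v$ with $|v_j-v_j^\circ|\le\eta$ for all $j$. There is a PBE with $D_j=v_j$ and $|X_j-qD_j|\le\eta$ for all $j$.*

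### C.1 Open and closed rounds

In a *closed* round, every type randomizes uniformly over reports and the user declines. This is optimal for her at every belief, since $\theta_n<\theta^*$. Transfers are zero, so $\Delta v_j=\varepsilon v_j$. Beliefs and ledgers do not move. After any deviation by a user, all later rounds are closed.

In an *open* round, the user delegates exactly the high reports. The signal is $y\in\{1,0,\varnothing\}$, for success, failure or a low report. Define

$$\xi=\frac{d(z-\rho^-)}{\rho^+-\rho^-}.$$

Its conditional mean is one on a delegated easy draw and zero otherwise. Also $\gamma\xi\le d$ at every signal.

We use transfers $w_j=-d+g_j\xi-f_j(1-d)$ with $g_j,f_j\ge0$. Including the fee, a high report is worth $g_j$ on an easy draw and $0$ on a hard draw. A low report is worth $-f_j$. So this transfer always enforces reporting high on both draws. When $f_j=0$, it enforces every rule that reports easy draws high. Equation (1) becomes

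$$\Delta v_j=\varepsilon\big(v_j-d+g_j(\xi-\theta_j)-f_j(1-d)\big).\tag{3}$$

### C.2 Reporting rules

In open rounds all types report easy draws high. If type $j$ also reports high on a mass $b$ of hard draws, its signal law is

$$P_{j,b}=\big(\theta_j\rho^++b\rho^-,\ \ \theta_j(1-\rho^+)+b(1-\rho^-),\ \ 1-\theta_j-b\big).$$

Its *baseline rule* has $b=b_j:=\theta_j(1-q)/q$. Under this rule it reports high with probability $p_j=\theta_j/q<1$, and a share $q$ of its high reports are easy.

Types outside $J$ use their baseline rules in every open round. If $J\ne\varnothing$, the cover is type $i-1$, whose baseline signal law $Q$ has full support.

**Lemma C.2.** *Suppose $J\ne\varnothing$. There are $m\in(p_{i-1},1)$ and numbers $\bar k_j>0$, for $j\in J$, with the following property. For each $j\in J$ and $k\in[0,\bar k_j]$, there are a rule that reports easy draws high, numbers $g,f\ge0$, and a function $L$ such that*

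$$kL(y)-d+g(\xi-\theta_j)-f(1-d)\le-m\quad\text{for every }y.\tag{4}$$

*Here $L$ is at least the log-likelihood ratio of the rule's signal law against $Q$, and $L,g,f$ are bounded uniformly in $k$. If $f>0$, the rule always reports high. At $k=\bar k_j$ the rule is the baseline rule, $L$ is its exact log-likelihood ratio, and $g=f=0$.*

*Proof.* For $b\in[b_j,1-\theta_j)$, let $L_b=\log(P_{j,b}/Q)$. At $b=b_j$ we have

$$L_b(1)=L_b(0)=\log(\theta_j/\theta_{i-1})>0>L_b(\varnothing).$$

Raising $b$ raises the ratio of failures to successes, so $L_b(0)\ge L_b(1)$ throughout. The function

$$I(b)=\rho^-L_b(1)+(1-\rho^-)L_b(0)-L_b(\varnothing)$$

is positive and continuous, and it increases strictly to infinity. Put $\bar k_j=1/I(b_j)$.

For $0<k\le\bar k_j$, choose $b$ with $I(b)=1/k$, and put $g=k(\rho^+-\rho^-)(L_b(0)-L_b(1))\ge0$. Substituting each of the three signals shows that $kL_b-d+g\xi$ always equals $kL_b(\varnothing)$. Hence

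$$kL_b(y)-d+g(\xi-\theta_j)=-m_j(k)\tag{5}$$

for a number $m_j(k)$ that does not depend on $y$.

Take expectations in (5) under $P=P_{j,b_j}$. Gibbs' inequality gives $\mathbb E_PL_b\le\mathrm{KL}(P\|Q)$, with equality at $b=b_j$. Therefore

$$m_j(k)=p_j-k\,\mathbb E_PL_b\ge p_j-\bar k_j\mathrm{KL}(P\|Q)=m_j(\bar k_j).$$

In particular, $m_j(\bar k_j)<1$. At $k=\bar k_j$ we have $g=0$, and taking expectations in (5) under $Q$ gives

$$m_j(\bar k_j)=p_{i-1}+\bar k_j\mathrm{KL}(Q\|P)>p_{i-1}.$$

Let $m=\min_{j\in J}m_j(\bar k_j)$ and $\Lambda=\log(1/\min_yQ(y))$. Choose $0<k_0\le\min_j\bar k_j$ with $k_0\Lambda\le1-m$. For $k\ge k_0$, use the objects above with $f=0$. They are bounded by continuity. For $k<k_0$, always report high, and take $L\equiv\Lambda$, $g=0$ and $f=1$. The left side of (4) is then $k\Lambda-1\le-m$. ∎

Each $j\in J$ has a ledger $\ell_j$ and a cap $F_j$, with maximal slope $\bar k_j$ and $F_j(0)=v_j^\circ+\eta$. Write $\zeta_j$ for the associated threshold and $k_j$ for the value of the slope function at $\ell_j$. In an open round, type $j$ plays the rule that Lemma C.2 assigns to $k_j$. Its ledger changes by $\varepsilon L_j(y)$, where $L_j$ is the corresponding function.

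### C.3 Keeping the accounts bounded

With $v_0=0$, impose for $j=1,\dots,n$ the constraints

$$M_j=\eta+v_{j-1}-v_j,\qquad C_j=\begin{cases}v_j-\max(F_j(\ell_j),5n\eta),&j\in J,\\ v_j-5n\eta,&j\notin J.\end{cases}$$

We count $C_j$ as flat when $j\notin J$. All constraints are nonpositive initially.

Take $\eta$ so small that $(5n+2)\eta\le\gamma\theta_1$. If $J\ne\varnothing$, also require $(5n+2)\eta\le D$ and $D+(4n+4)\eta\le m$. The last condition can be met because $D\le p_{i-1}<m$.

At a state where all constraints are at most $\eta/2$, we then have

$$\begin{aligned}&v_j-v_{j-1}\ge\eta/2&&\text{for all }j,\\&v_j\le v_j^\circ+5\eta/2\le m-\eta&&\text{for }j\in J,\\&v_j\le5n\eta+\eta/2\le\gamma\theta_1-\eta&&\text{if }C_j\text{ is flat.}\end{aligned}\tag{6}$$

In particular, $0<v_j<1$. We now verify the hypothesis of Lemma B.2 at such a state.

If no constraint is violated, close the round. Otherwise let $\mu_j$ and $\nu_j$ be the violations of $M_j$ and $C_j$, rescaled so that together they sum to one. Put $\nu=\sum_j\nu_j$ and

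$$H=\varepsilon^{-1}\sum_j(\mu_j\Delta M_j+\nu_j\Delta C_j).$$

We show that some move makes $H\le-\eta/4$ at every signal.

**Case 1: $\nu\le\eta/8$.** Close the round. By (6),

$$H=\sum_j\mu_j(v_{j-1}-v_j)+\sum_j\nu_jv_j\le-(1-\nu)\eta/2+\nu\le-\eta/4 .$$

**Case 2: $\nu>\eta/8$.** Open the round. Put $\mu_{n+1}=0$ and $\lambda_j=\nu_j+\mu_{j+1}-\mu_j$. By (2) and (3),

$$\begin{aligned}H\le{}&\sum_j\mu_j(v_{j-1}-v_j)+\mu_1d+\sum_j\nu_j(v_j-d+k_jL_j)\\&+\sum_j\lambda_j\big[g_j(\xi-\theta_j)-f_j(1-d)\big]+O(\varepsilon),\end{aligned}\tag{7}$$

where $k_jL_j$ is omitted if $C_j$ is flat.

Let $s\ge0$ be the largest index such that $\mu_1,\dots,\mu_s$ are all positive. For $1\le j\le s$ we have $v_j<j\eta$, so $\nu_j=0$. Since $\nu>0$, it follows that $s<n$ and $\mu_{s+1}=0$. Telescoping gives

$$\sum_{j\le s}\lambda_j=-\mu_1,\qquad\sum_{j>s}\lambda_j=\nu .$$

Choose $l>s$ with $\lambda_l\ge\nu/n\ge\eta/(8n)$. If $s>0$, also choose $l'\le s$ with $\lambda_{l'}\le-\mu_1/n$. Start with all $g_j=f_j=0$ and make three kinds of addition.

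*(a) Sloped constraints.* Let $C_j$ be sloped and violated.

If $\ell_j\ge-\zeta_j$, then (4) holds with $g=f=0$. So $\nu_j(v_j-d+k_jL_j)\le\nu_j(v_j-m)\le-\eta\nu_j$, and we add nothing.

If $\ell_j<-\zeta_j$, then $v_j>F_j(0)=v_j^\circ+\eta$. By (6) and the choice of $\eta$, we also have $v_{j-1}\le v_j^\circ-3\eta/2$, whether or not $j-1\in J$. Hence $\mu_j=0$ and $\lambda_j\ge\nu_j$. Add $(\nu_j/\lambda_j)(g,f)$ to $(g_j,f_j)$, with $(g,f)$ from Lemma C.2 at $k_j$. By (4), this addition and the $\nu_j$ term of (7) again total at most $-\eta\nu_j$.

*(b) Flat constraints.* For each violated flat $C_j$, add $\gamma\nu_j/\lambda_l$ to $g_l$. This addition and the $\nu_j$ term of (7) total

$$\nu_j(v_j-d+\gamma\xi-\gamma\theta_l)\le\nu_j(v_j-\gamma\theta_1)\le-\eta\nu_j .$$

*(c) A bet on ability.* If $s>0$, let $G=1/(\theta_l-\theta_{l'})$. Add $G\mu_1/\lambda_l$ to $g_l$, and add $G\mu_1/|\lambda_{l'}|$ to $g_{l'}$. The contribution to (7) is

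$$G\mu_1\big[(\xi-\theta_l)-(\xi-\theta_{l'})\big]=-\mu_1,$$

which offsets the term $\mu_1d$. If $s=0$, that term is zero.

The first sum in (7) is at most $-(1-\nu)\eta/2$. Altogether, $H\le-\eta/2+O(\varepsilon)\le-\eta/4$.

All the coefficients are nonnegative and are bounded independently of the state and of $\varepsilon$. Also, $f_j>0$ only if type $j$'s current rule always reports high. So the transfers enforce the prescribed rules, and every constraint changes by $O(\varepsilon)$.

By Lemma B.2, the accounts stay in $(0,1)$ along every signal history. By Lemma B.1, every type's strategy is optimal and $D_j$ equals its initial account. This includes histories at which the type has posterior probability zero.

### C.4 The users' incentives and the outcome

Types outside $J$ generate every signal of an open round with positive probability. So Bayes' rule applies until a user deviates.

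In an open round, a low report reveals a hard draw, and declining is optimal. A type that uses its baseline rule has

$$\mathbb P(\text{high and easy})-\theta^*\mathbb P(\text{high})=\theta_j(1-\theta^*/q)\ge\theta_1(1-\theta^*/q)>0 .$$

For any other rule, this quantity is at least $-1$. A type departs from its baseline rule only if $\ell_j<-\zeta_j$. Its posterior odds against the cover are then at most $R\exp(-\zeta_j/\varepsilon)$. For small $\varepsilon$, delegating a high report is therefore optimal in every open round. The profile is a PBE.

Until $\ell_j$ first falls below $-\zeta_j$, the process $\exp(-\ell_j/\varepsilon)$ is a nonnegative martingale under type $j$, starting at one. By the maximal inequality, type $j$ ever leaves its baseline rule with probability at most $\exp(-\zeta_j/\varepsilon)$. Before it does so, $d_t(\mathbf 1(\text{easy}_t)-q)$ has conditional mean zero. Hence $|X_j-qD_j|\le\eta$ for small $\varepsilon$. Types outside $J$ have $X_j=qD_j$ exactly. This proves Proposition C.1. ∎

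### C.5 The opening test

Let $(X_j^*,D_j^*)_j$ be the target vector, so that $X_1^*=D_1^*=0$. The admissible targets form a convex set that contains $(\theta_{j-1},\theta_{j-1})_j$. By mixing slightly with that vector, we may assume that $D_j^*$ is strictly increasing and that $q_j=X_j^*/D_j^*\in(\theta^*,1]$ for $j\ge2$. Note that $D_j^*\le\theta_{j-1}/q_j$.

In the first $N$ rounds, users delegate exactly the high reports. Let $Z_t$ be the task outcome if there is delegation, and the public coin otherwise. Let $\iota$ be the index $i$ for which $\rho^-+(\rho^+-\rho^-)\theta_i$ is nearest to $N^{-1}\sum_{t<N}Z_t$, with ties broken downward.

From round $N$, play the equilibrium of Proposition C.1 with cutoff $\iota$, using $(q,D)=(q_\iota,D_\iota^*)$ if $\iota\ge2$. Start it from the accounts

$$v_j=v_j^\circ-(1-\delta)\sum_{t<N}\delta^{t-N}d_t .$$

For fixed $N$ and $\delta$ near one, the deduction is at most $\eta$. It cancels the opening fees exactly. Type $j$'s total payoff is therefore

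$$\delta^N\big(4j\eta+\mathbb E_j[D_\iota^*\mathbf 1(\iota\le j)]\big).\tag{8}$$

**The agent.** Maximizing (8) is a finite control problem for the sequence $(Z_t)$, and its solutions do not depend on $\delta$. On a hard draw, both reports give $Z_t$ the same law. Let every type report hard draws high with a small probability $\beta\in(0,1/2]$, and follow an optimal policy on easy draws. Type $n$'s objective is nondecreasing in every $Z_t$, so we may let it always report easy draws high.

**The users.** Type $n$ produces each of the three signals with probability at least

$$\kappa=\min\{\theta_n\rho^+,\ \theta_n(1-\rho^+),\ (1-\theta_n)/2\}.$$

Its posterior is therefore at least $\pi_n\kappa^N$ throughout the test. So an easy high report has probability at least $\pi_n\kappa^N\theta_n$, while a hard high report has probability at most $\beta$. After a low report, the odds of an easy draw are at most $\theta_n/((1-\theta_n)(1-\beta))$. For small $\beta$, both prescribed responses are optimal.

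Since $0<\beta<1$, every type produces every signal with positive probability. The posterior ratios at round $N$ are thus bounded by some $R$ that does not depend on $\delta$, and Proposition C.1 applies.

**The outcome.** By the law of large numbers, we can choose $N$ so that each type $j$ obtains $\mathbb P_j(\iota=j)\ge1-\eta$ by reporting all easy draws high. For $j\ge2$, its optimal policy then satisfies

$$(1-\eta)D_j^*\le\mathbb E_j[D_\iota^*\mathbf 1(\iota\le j)]\le D_j^*-(D_j^*-D_{j-1}^*)\,\mathbb P_j(\iota\ne j).$$

So $\mathbb P_j(\iota\ne j)=O(\eta)$. By Proposition C.1, type $j$'s outcome is within $O(\eta)$ of its target for all $\delta$ near one. By (8), type 1 has $0\le X_1\le D_1\le4\eta$. Since $\eta$ can be arbitrarily small, the target is attainable. ∎

## D Proof of Theorem 4.4

When a rule uses only $A'\subseteq A$, we treat the other recommendations as synonyms for a fixed member of $A'$. All types randomize uniformly among synonyms. If a user disobeys, play continues as though she had obeyed.

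Perturbing $\sigma$ slightly, we may assume that it is completely mixed on $E\times A'$ in every state. Put $u^*=u(\theta,\sigma)$.

By hypothesis, there are strictly obedient rules $\sigma^-$ and $\sigma^+$, enforced by $w^-\ge0$ and $w^+\le0$ respectively, and numbers $v^-,v^+$ such that

$$\phi(\theta,w^-)<v^-<v^+<\min\{\phi(\theta,w^+),u^*\}.$$

Take $\eta$ smaller than a tenth of each gap in this display. We obtain an error of $O(\eta)$, which suffices. Take $U$ small enough that, on $U$:

- the rules $\sigma$, $\sigma^-$ and $\sigma^+$ remain strictly obedient;
- the values $\phi(\cdot,w^\pm)$ are within $\eta$ of their values at $\theta$;
- the log-ratio of any two abilities is at most one in every state.

### D.1 Regularized rules

Fix a *leading type* $i$ and a different type $i'$ as its cover. Let $Q$ be the law of $y$ under $(\theta_{i'},\sigma)$. After discarding values of $z$ and $z'$ that can never occur, $Q$ has full support.

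For a rule $\tau$ on $A'$, let $P_\tau$ be the law of $y$ under $(\theta_i,\tau)$. For $k>0$, let $\tau_k$ maximize

$$u(\theta_i,\tau)-k\,\mathrm{KL}(P_\tau\|Q).\tag{9}$$

The law $P_{\tau_k}$ has full support. Otherwise, mixing in a little of $\sigma$ would improve (9), since $p\log p$ has slope $-\infty$ at zero.

Put $L_k=\log(P_{\tau_k}/Q)$. The first-order condition says that $\tau_k$ maximizes the linear function $u(\theta_i,\tau)-k\,\mathbb E_{P_\tau}L_k$. Thus $w_k=-kL_k$ enforces $\tau_k$, and $\phi(\theta_i,w_k)$ is the maximum of (9).

Let $K=\max u-\min u$. Comparing $\tau_k$ with $\sigma$ and using the data-processing inequality gives

$$\phi(\theta_i,w_k)\ge u(\theta_i,\sigma)-k\,\mathrm{KL}(\theta_i\|\theta_{i'}),\qquad\mathrm{KL}(P_{\tau_k}\|Q)\le K/k+\mathrm{KL}(\theta_i\|\theta_{i'}).$$

Because feedback is identifying, the linear map from laws of $(\omega,e,a)$ to laws of $y$ is injective. We can therefore choose $\bar k$ large, and then shrink $U$, so that for every pair of abilities in $U$:

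- the law generated by $(\theta_i,\tau_{\bar k})$ is strictly obedient and within $\eta$ of that generated by $(\theta,\sigma)$;
- $u(\theta_i,\sigma)-\bar k\,\mathrm{KL}(\theta_i\|\theta_{i'})\ge u^*-\eta$.

Let $\Lambda=\log(1/\min_yQ(y))$ and $k_0=\min(\bar k,\eta/\Lambda)$. We have $L_k\le\Lambda$, and the first-order condition tested against $\sigma$ gives $\mathbb E_{P_\sigma}[-L_k]\le K/k$. Since $P_\sigma$ has full support, $L_k$ is uniformly bounded for $k\in[k_0,\bar k]$.

For $0\le k<k_0$, redefine $\tau_k$ to maximize $u(\theta_i,\tau)$, and set $w_k=0$ and $L_k\equiv\Lambda$. For every $k\in[0,\bar k]$, the function $L_k$ now bounds the log-likelihood ratio from above, and

$$kL_k(y)+w_k(y)-\phi(\theta_i,w_k)\le-u^*+2\eta\quad\text{for every }y.\tag{10}$$

### D.2 Keeping the accounts bounded

Give type $i$ a ledger $\ell$ and a cap $F$, with maximal slope $\bar k$ and $F(0)=u^*-5\eta$. Choose $\Gamma\ge1$ with $F(\Gamma\eta-\zeta)\le v^+$. Impose the constraints

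$$v^--v_j\ \ (\text{all }j),\qquad v_j-v^+\ \ (j\ne i),\qquad v_i-\max(F(\ell),v^+).$$

Each type violates at most one of them. We count the constraints $v_j-v^+$ as flat. There are three kinds of round.

- In a *reward* round, all types use $\sigma^-$ with transfer $w^-$, and $\Delta\ell=\varepsilon\Gamma$.
- In a *penalty* round, all types use $\sigma^+$ with transfer $w^+$, and $\Delta\ell=\varepsilon\Gamma$.
- In a *main* round, type $i$ uses $\tau_{k(\ell)}$ with transfer $w_{k(\ell)}$, and $\Delta\ell=\varepsilon L_{k(\ell)}(y)$. The other types use $\sigma$, with a transfer whose conditional mean given $(\omega,e,a)$ is $-u$. Such a transfer exists because feedback is identifying, and it makes them indifferent among all choices.

Consider a state at which all constraints are at most $\eta/2$. If none is violated, play a main round. Otherwise let $\mu_l$ be type $l$'s violation, and let $j$ be a type with the largest one. Play a reward round if $j$ violates its lower constraint, a penalty round if it violates a flat upper constraint, and a main round if it violates the sloped one.

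By (1), (2) and (10), type $j$'s violated constraint then falls by at least $\eta\varepsilon$ at every signal, for small $\varepsilon$. Every other constraint changes by at most $B_0\varepsilon$, for some constant $B_0$.

We handle the other violations with bets. For each $l\ne j$ with $\mu_l>0$, choose a function $\psi_l(z)$ such that

$$\mathbb E_l\psi_l-\mathbb E_j\psi_l=B_0+\eta .$$

This is possible because distinct abilities induce distinct laws of $z$. Let $s_l=\pm1$ be the sign with which $v_l$ enters its violated constraint, and define $s_j$ likewise. Add $s_l\psi_l$ to type $l$'s transfer, and add $-s_j(\mu_l/\mu_j)\psi_l$ to type $j$'s.

These additions are bounded. They do not affect incentives, because the agent cannot influence $z$. By (1), they change the weighted sum in Lemma B.2 by

$$\varepsilon\mu_l\big[(\psi_l-\mathbb E_l\psi_l)-(\psi_l-\mathbb E_j\psi_l)\big]=-\varepsilon(B_0+\eta)\mu_l .$$

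That sum is therefore at most $-\eta\varepsilon\sum_l\mu_l$. Lemmas B.2 and B.1 show that the prescribed strategies are optimal and deliver any initial accounts with

$$v_i\in[u^*-7\eta,\ u^*-5\eta],\qquad v_j\in[v^-,v^+]\ \text{ for }j\ne i.\tag{11}$$

### D.3 The users' incentives and the outcome

In reward and penalty rounds, all types use the same rule. The log-likelihood ratio of any two types then changes by at most $1\le\Gamma$. A signal that is impossible for one type in such a round is impossible for all, and we leave beliefs unchanged after it. In main rounds, the cover generates every signal with positive probability.

Thus the cover always has positive posterior probability, and $\ell/\varepsilon$ always bounds the accumulated log-likelihood ratio of $i$ against $i'$.

Every type always uses one of finitely many strictly obedient rules, except possibly type $i$ when $\ell<-\zeta$. If the initial odds are at most $R$, type $i$'s posterior is then at most $R\exp(-\zeta/\varepsilon)$. Obedience constraints are linear in the joint law of $(\omega,e,a)$, so for small $\varepsilon$ they hold at every history. We have a PBE.

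It remains to find type $i$'s outcome. Let $T_1$ be the first time at which the ledger increments from main rounds sum to less than $-\zeta$. Let $T_2$ be the first time by which $\lceil\eta/\varepsilon\rceil$ other rounds have been played. Put $T=\min(T_1,T_2)$.

Before $T_1$ we have $\ell\ge-\zeta$, so type $i$ uses $\tau_{\bar k}$ in every main round. The martingale argument of App. C.4 gives $\mathbb P_i(T_1<\infty)\le\exp(-\zeta/\varepsilon)\le\eta$. Reward and penalty rounds before $T$ have total discounted weight at most $2\eta$.

If $T_2<T_1$, then $\ell\ge\Gamma\eta-\zeta$ at time $T$, so $v_i(T)\le v^++\eta/2$. By Lemma B.1,

$$u^*-7\eta\le v_i(0)=\mathbb E_i\Big[(1-\delta)\sum_{t<T}\delta^tu_t+\delta^Tv_i(T)\Big]\le u^*-(u^*-v^+)\,\mathbb E_i\delta^T+O(\eta).$$

The implied constant depends only on the stage payoffs and on $v^\pm$, which were fixed before $\eta$. Hence $\mathbb E_i\delta^T=O(\eta)$. So type $i$ uses $\tau_{\bar k}$ in all rounds except a set of expected discounted weight $O(\eta)$, and its outcome is within $O(\eta)$ of the target.

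### D.4 Choosing the leading type

Begin with $N$ rounds of the rule $\sigma^-$. Let $i$ be a maximum-likelihood estimate of the type from $z_0,\dots,z_{N-1}$, and let $i'$ be any other type. Choose $N$ so that the estimate is correct with probability at least $1-\eta$ under every type.

From round $N$, play the equilibrium above, starting from the accounts

$$v_j=v_j^\circ+(1-\delta)\sum_{t<N}\delta^{t-N}w^-(y_t),$$

where $v_i^\circ=u^*-6\eta$ and $v_j^\circ=(v^-+v^+)/2$ for $j\ne i$. For $\delta$ near one, these accounts satisfy (11). The posterior odds at round $N$ are within a factor $\exp(N)$ of the prior odds.

The agent cannot influence the estimate, and $w^-$ enforces $\sigma^-$. So following $\sigma^-$ is optimal in the opening rounds. Users obey because this rule is strictly obedient for every type. The whole profile is therefore a PBE.

Each type becomes the leading type with probability at least $1-\eta$. Its outcome is thus within $O(\eta)$ of the target for all $\delta$ close enough to one. ∎
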